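# Multi-Buffer Simulations with Growing Buffers: A Sharp Gap for Every Trace Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-buffer simulation game on two Büchi automata, Duplicator may store Spoiler's letters and execute them later, up to trace equivalence. So far the capacities of her buffers have been either constant or infinite. We ask how fast the buffers have to grow with the number $n$ of rounds, and determine a sharp threshold $\gamma(n)$ for every trace alphabet. If Duplicator can win while buffering $o(\gamma(n))$ letters, then a constant plus any unbounded nondecreasing function of $n$ suffices. On the other hand, some pair of automata needs exactly $\Theta(\gamma(n))$. The threshold is $\log n$ if independence is not transitive. If it is transitive and $d$ is the largest number of pairwise independent letters, the threshold is $n^{1/(d-1)}$ for $d\ge2$ and $n$ for $d=1$. Over non-transitive alphabets, every rate $n^\alpha$ with rational $0<\alpha\le1$ occurs as well. Whether some constant capacity suffices is undecidable over these alphabets, and also over ten commuting letters.

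## 1 Introduction

Simulation compares two automata by means of a game. Spoiler builds a run of the first automaton step by step, and Duplicator has to build a matching run of the second. A winning strategy for her proves language inclusion. The converse fails because she must commit to her choices too early, and a natural remedy is to let her keep Spoiler's letters in a buffer for a while [10].

Hutagalung, Hundeshagen, Kuske, Lange and Lozes [8, 9] distribute the letters over several buffers. Letters without a common buffer can then overtake each other, and the game approximates inclusion of Mazurkiewicz trace closures. With finite capacities the game is decidable, which suggests an incremental inclusion test: enlarge the buffers until Duplicator wins. With infinite capacities it is highly undecidable in general, and it is characterised by continuous functions between accepting runs. Hutagalung [7] relates finite capacities to Lipschitz continuity for restricted classes of automata.

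In this paper, we study what lies between these two regimes. Suppose that Duplicator wins with infinite buffers but with no finite ones. After $n$ rounds she has stored at most $n$ letters. *How many does she really need?*

For a single buffer, this is a question about delay games. With an $\omega$-regular winning condition, any lookahead can be replaced by a constant one [6, 12]. For max-regular conditions constant lookahead may fail, but Zimmermann [16] shows that the growth rate is irrelevant once the initial lookahead is large enough. For context-free conditions it does matter [5]. These results do not cover trace equivalence. We show that for multi-buffer games the growth rate is irrelevant up to a threshold, which can be read off the independence relation.

Call a pair of automata *almost bounded* if Duplicator can win with buffers of size $C+h(n)$, for one constant $C$ and every unbounded nondecreasing $h$. With $d$ the largest number of pairwise independent letters of the trace alphabet $\sigma$, put
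$$
\gamma_\sigma(n)=\begin{cases}
n & \text{if independence is transitive and } d=1,\\
n^{1/(d-1)} & \text{if independence is transitive and } d\ge 2,\\
\log n & \text{if independence is not transitive.}
\end{cases}
$$
We prove the following.

- If Duplicator wins with buffers of size $o(\gamma_\sigma(n))$, then the pair is almost bounded (Thm. 4). For example, over three commuting letters a strategy with buffers of size $n^{0.49}$ can always be replaced by one with buffers of size $\log\log n+O(1)$.
- The threshold is attained over every trace alphabet (Cor. 9). If independence is not transitive, every rate $n^\alpha$ with rational $0<\alpha\le 1$ is attained too (Thm. 8).
- It is undecidable whether the incremental test terminates, and whether a pair is almost bounded, if independence is not transitive or there are ten pairwise independent letters (Thm. 10). The second case includes a commutative alphabet, over which trace inclusion itself is decidable by Parikh's theorem.

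Transitivity is known to be the exact condition under which inclusion of trace closures of regular languages of finite words is decidable [1]. Here it reappears as the exact condition under which logarithmic growth does not occur.

Several ingredients have precedents. The logarithmic threshold comes from counting configurations, as do the gap theorems for space complexity [15]. In the transitive case there are still exponentially many buffer contents in general. We overcome this by classifying lookaheads by the sets of states they permit, an idea from delay games [6, 12]. Integer exponents are familiar from termination times of vector addition systems [3]. Lemma 7 uses Ibarra's method of locating an error by counting a single letter [11]. The non-transitive half of Thm. 10 is an analogue of undecidability results for resynchronisation of transducers [2, 13].

## 2 Büchi Automata, Traces and Buffers

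Throughout, $\mathcal A=(Q^{\mathcal A},\Sigma,p_I,\Delta^{\mathcal A},F^{\mathcal A})$ and $\mathcal B=(Q^{\mathcal B},\Sigma,q_I,\Delta^{\mathcal B},F^{\mathcal B})$ are nondeterministic Büchi automata (NBA) with transition sets $\Delta^{\mathcal A}$ and $\Delta^{\mathcal B}$. A finite path $r$ has $|r|$ transitions and ends in the state $\mathrm{end}(r)$. In constructions, a transition labelled by a word abbreviates a path through fresh non-accepting states.

A *trace alphabet* is a tuple $\sigma=(\Sigma_1,\dots,\Sigma_k)$ of finite alphabets with union $\Sigma\neq\emptyset$. Two letters are *independent* if no $\Sigma_i$ contains both. A *trace* is a finite word up to swapping adjacent independent letters. Traces form a cancellative monoid [4], and $\alpha$ is a *prefix* of $\beta$ if $\beta=\alpha\beta'$ for some trace $\beta'$. We write $[r]$ for the trace of the label of a path $r$.

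We call $\sigma$ *transitive* if "independent or equal" is an equivalence relation on $\Sigma$. In this case we speak of the *classes* of letters, and $d$ is the size of a largest class.

The game of [8] has one FIFO buffer for each $\Sigma_i$. A letter is written to, and later removed from, all buffers whose alphabet contains it. The buffers therefore always hold the projections of a single trace, the *pending trace*. A letter can be removed exactly if it is a prefix of that trace. This gives the following description of the game with infinite capacities.

A *configuration* is a triple $(p,\beta,q)$ of a state of $\mathcal A$, a pending trace and a state of $\mathcal B$. Its *load* is $|\beta|$. A round has two steps.

1. Spoiler chooses a transition $p\xrightarrow{a}p'$.
2. Duplicator chooses a path $s$ from $q$ such that $\beta a=[s]\beta'$ for some $\beta'$. If $s$ is empty, she *skips*.

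The next configuration is $(p',\beta',\mathrm{end}(s))$. Duplicator wins if Spoiler gets stuck or visits $F^{\mathcal A}$ only finitely often. Otherwise she wins iff she visits $F^{\mathcal B}$ infinitely often and eventually consumes every letter that is ever pending. Plays start in $(p_I,\varepsilon,q_I)$ unless stated otherwise.

We view a strategy $\theta$ of Duplicator as a map that sends the finite path $r$ played by Spoiler so far to the path $\theta(r)$ played by her so far. It is monotone for the prefix order and sends the empty path to the empty path.

## 3 Simulations with Growing Buffers

A *capacity bound* is a nondecreasing function $g\colon\mathbb N\to\mathbb N$. A strategy is *$g$-bounded* if, in every play that follows it, the load after round $n$ is at most $g(n)$ for all $n\ge1$. As with finite capacities in [8], this includes plays in which Spoiler's run is not accepting. We write $\mathcal A\sqsubseteq^g_\sigma\mathcal B$ if Duplicator has a $g$-bounded winning strategy.

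The load differs from the length of the longest buffer by a factor of at most $k$, so it does not matter for our results which of the two is measured. The bound $g(n)=n$ gives the game with infinite capacities. We say that the pair $(\mathcal A,\mathcal B)$

- is *bounded* if $\mathcal A\sqsubseteq^g_\sigma\mathcal B$ for some constant $g$, that is, if some finite capacities suffice;
- is *almost bounded* if there is $C\in\mathbb N$ such that $\mathcal A\sqsubseteq^{C+h}_\sigma\mathcal B$ for every unbounded nondecreasing $h\colon\mathbb N\to\mathbb N$;
- has *demand $\Theta(f)$* if $\mathcal A\sqsubseteq^g_\sigma\mathcal B$ holds for some $g=O(f)$ and only for $g=\Omega(f)$.

The first two notions differ as soon as two letters are independent.

**Example 1.** Let $a$ and $b$ be independent, and let $\mathcal A$ be an accepting cycle labelled $ab$. Let $\mathcal B$ consist of two cycles through its initial state. One is labelled $ab$ and has no accepting state. The other is labelled $aab$ and contains an accepting state.

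After Duplicator has used the second cycle $j$ times, at least $j-1$ letters $b$ are pending. She has to use it infinitely often, so the pair is not bounded. If she executes every transition as early as possible, the load is $j+O(1)$. She may use the second cycle as rarely as she likes, so the pair is almost bounded.

## 4 The Gap

We show that capacity bounds below $\gamma_\sigma$ are no more useful than arbitrarily slow ones. First we prove that Duplicator can keep the load constant for as long as she wishes without giving up her chance to win. Then we combine such periods of waiting into a winning strategy.

Let $\theta$ be a strategy from a configuration $\chi=(p,\beta,q)$. A *cut* of $\theta$ is a pair $(r,s)$, where $r$ is a finite path from $p$ and $s$ is a prefix of $\theta(r)$. Its configuration is $(\mathrm{end}(r),\beta',\mathrm{end}(s))$, where $\beta[r]=[s]\beta'$. Let $S_\theta$ be the set of configurations of cuts. It contains $\chi$, and a round in which Duplicator skips never leaves $S_\theta$.

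From the configuration of a cut $x=(r,s)$, she can catch up with $\theta$ in one round and then follow it. This is the *residual strategy* $\theta_x$, defined for nonempty $r'$ by $s\,\theta_x(r')=\theta(rr')$. It is winning if $\theta$ is.

Call a strategy *thin* if it is $g$-bounded for a capacity bound $g$ with
$$\liminf_{n\to\infty} g(n)/\gamma_\sigma(n)=0 .$$
Residuals of thin strategies are thin, because $\theta_x$ is bounded by $n\mapsto g(n+|r|)$.

**Notation.** For the next two lemmas, fix a thin strategy $\theta$, not necessarily winning, from a configuration $\chi$ of load $L_0$. Put $\Phi(L)=L^{\max(1,d-1)}$ if $\sigma$ is transitive and $\Phi(L)=|\Sigma|^L$ otherwise. For $L>L_0$ define the following sets, which depend on $L$.

- $V$ consists of the configurations reached from $\chi$ when Duplicator skips $L-L_0$ rounds.
- $W_0$ consists of the configurations in $S_\theta$ of load exactly $L$.
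- $W_{t+1}$ consists of the configurations in $W_0$ from which every move of Spoiler can be answered, with exactly one transition, so as to reach $W_t$.

By induction, $W_0\supseteq W_1\supseteq\cdots$.

**Lemma 2.** *For every $D\in\mathbb N$ there is $L>L_0$ such that $V\subseteq W_{D\Phi(L)}$.*

*Proof.* Let $g$ witness that $\theta$ is thin. Suppose that $g((D+1)\Phi(L))>L$ for all $L>L_0$. For large $n$, take the greatest $L$ with $(D+1)\Phi(L)\le n$. Then $g(n)>L=\Omega(\gamma_\sigma(n))$, a contradiction. So there is $L>L_0$ such that $g(N)\le L$ for $N=(D+1)\Phi(L)$.

Let $r$ be a path of Spoiler of length $n$, where $L-L_0\le n\le N$. Since $g(n)\le L$, the path $\theta(r)$ has a prefix $s_r$ of length $n+L_0-L$. The cut $(r,s_r)$ has load $L$. If $n<N$ and $r'$ extends $r$ by one transition, then $s_{r'}$ extends $s_r$ by one transition. By downward induction on $n$, the configuration of $(r,s_r)$ lies in $W_{N-n}$.

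For $n=L-L_0$, these configurations are those of $V$. Moreover $N-n\ge D\Phi(L)$, because $L\le\Phi(L)$. ∎

**Lemma 3.** *There are $K\in\mathbb N$ and a strategy from $\chi$ under which all configurations, including $\chi$, lie in $S_\theta$ and have load at most $K$.*

*Proof.* Suppose first that $\sigma$ is not transitive. Take $L$ from Lemma 2 for $D=|Q^{\mathcal A}||Q^{\mathcal B}|$, and put $t=D\Phi(L)$. We have $|W_0|\le t$, and each $W_i$ determines $W_{i+1}$. Hence $W_t=W_{t+1}$. Duplicator skips until she is in $V\subseteq W_t$ and then stays in $W_t$ for ever.

Now let $\sigma$ be transitive. Call a trace *pure* if all its letters belong to one class. Letters from different classes never commute. So every nonempty trace factors uniquely into nonempty pure *blocks* such that neighbouring blocks belong to different classes, and all its representatives list these blocks in the same order. In particular:

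(∗) If the last block of $\beta$ and the first block of $\eta$ belong to different classes, then $\beta$ is the only prefix of $\beta\eta$ of length $|\beta|$.

The chain $(W_t)$ may be too long, so we consider two shorter ones. First, let $X_t$ consist of the configurations in $W_t$ whose pending trace is pure. This chain is decreasing, and
$$|X_0|\le |Q^{\mathcal A}||Q^{\mathcal B}||\Sigma|(L+1)^{d-1}.$$
Second, for a path $y$ of length $L$ in $\mathcal A$, let
$$Z_t(y)=\{q\in Q^{\mathcal B}\mid(\mathrm{end}(y),[y],q)\in W_t\}.$$
Let $\mathcal F_t$ be the set of pairs $(\tau,Z)\in\Delta^{\mathcal A}\times 2^{Q^{\mathcal B}}$ such that $Z_t(y)\subseteq Z$ for some path $y$ of length $L$ with first transition $\tau$. The chain $(\mathcal F_t)$ is increasing. It increases strictly at most $m=|\Delta^{\mathcal A}|\,2^{|Q^{\mathcal B}|}$ times, and $m$ does not depend on $L$.

Call $t\ge L$ *stable* if
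$$X_t=X_{t+1}\qquad\text{and}\qquad\mathcal F_{t-L}=\mathcal F_{t+L}.$$
The first equation fails for at most $|X_0|$ values of $t$ and the second for at most $2Lm$. So there is a stable $t\le L+2Lm+|X_0|$. It satisfies $t+L\le D\Phi(L)$ for a constant $D$ that does not depend on $L$. By Lemma 2, we can fix $L$ and a stable $t$ with $V\subseteq W_{t+L}$.

For a trace $\beta$ of length $L$, let $\mathrm{old}(\beta)<L$ be the number of its letters outside its last block. Call $(p,\beta,q)$ *good* if it lies in $W_{t+\mathrm{old}(\beta)}$. All configurations in $W_{t+L}$ are good, so Duplicator reaches a good one by skipping. Suppose that she is in a good configuration $(p,\beta,q)$ and Spoiler takes a transition $\tau$ labelled $a$. We show how she reaches a good configuration again, unless Spoiler gets stuck.

1. *The letter $a$ is in the class of the last block of $\beta$, and $\mathrm{old}(\beta)>0$.* She answers with one transition into $W_{t+\mathrm{old}(\beta)-1}$. The letter she consumes comes from the first block of $\beta a$. So $\mathrm{old}$ decreases by one, and the new configuration is good.

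2. *The letter $a$ is in the class of the last block of $\beta$, and $\mathrm{old}(\beta)=0$.* The configuration lies in $X_t=X_{t+1}$, so she can answer into $W_t$. The pending trace remains pure, and the new configuration is good.

3. *The letter $a$ is in another class.* She skips until Spoiler has completed a path $y$ of length $L$ that begins with $\tau$. We have $(\tau,Z_{t+L}(y))\in\mathcal F_{t+L}=\mathcal F_{t-L}$. Hence there is a path $y'$ of length $L$, also beginning with $\tau$, such that
$$Z_{t-L}(y')\subseteq Z_{t+L}(y).$$
Since $(p,\beta,q)\in W_t$, she could have answered $y'$ by a path $s$ of length $L$ so as to reach $W_{t-L}$. By (∗), $[s]=\beta$. The configuration reached would thus be $(\mathrm{end}(y'),[y'],\mathrm{end}(s))$, and so $\mathrm{end}(s)\in Z_{t-L}(y')\subseteq Z_{t+L}(y)$. She now plays $s$ in the actual game, which is legal because $[s]=\beta$. The new configuration $(\mathrm{end}(y),[y],\mathrm{end}(s))$ lies in $W_{t+L}$ and is good.

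Good configurations lie in $S_\theta$, and skipping does not leave $S_\theta$. The load never exceeds $2L$. ∎

Lemma 3 ignores the winning condition, and by Example 1 it has to. To restore it, Duplicator restarts the lemma from time to time, and arranges that the cuts at which she does so lie on a single play of $\theta$.

**Theorem 4.** *Let $\mathcal A,\mathcal B$ be NBA over a trace alphabet $\sigma$, and let $g$ be a capacity bound with $\liminf_{n} g(n)/\gamma_\sigma(n)=0$. If $\mathcal A\sqsubseteq^g_\sigma\mathcal B$, then $(\mathcal A,\mathcal B)$ is almost bounded.*

*Proof.* Let $\theta$ be a thin winning strategy. Let $\widehat{\mathcal B}$ be $\mathcal B$ with an additional state component that records the set of transitions used so far. Paths of $\mathcal B$ from $q$ correspond bijectively to paths of $\widehat{\mathcal B}$ from $(q,\emptyset)$.

For each cut $x=(r,s)$ of $\theta$, apply Lemma 3 to $\mathcal A$, $\widehat{\mathcal B}$ and the residual $\theta_x$, started with the empty record. We obtain a number $K_x$ and a strategy $\zeta_x$ from the configuration of $x$. Under $\zeta_x$ the load is always at most $K_x$, and the following holds.

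(†) If $\zeta_x$ has led to a configuration $\chi'$, and $R$ is the set of transitions that Duplicator has used on the way, then $\theta$ has a cut $(rr',ss')$ with configuration $\chi'$ such that $s'$ uses exactly the transitions in $R$.

For each triple $(x,\chi',R)$ that occurs, fix one such cut and call it the *witness*. Since the load is at most $K_x$, each $x$ has only finitely many witnesses.

Let $x_0$ be the cut consisting of two empty paths, and put $C=K_{x_0}$. Let $h$ be unbounded and nondecreasing. Duplicator plays in phases. Each phase belongs to a cut $x$ and starts in the configuration of $x$. The first phase belongs to $x_0$.

Suppose that round $n$ falls into the phase of $x$. Let $\chi'$ be the configuration before this round, let $R$ be the set of transitions she has used in this phase, and let $(\bar r,\bar s)$ be the witness. When Spoiler takes a transition $\tau$, she considers the cut $y=(\bar r\tau,\bar s)$ and checks whether

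- $\tau$ enters an accepting state,
- $R\ne\emptyset$, and
- $K_y\le C+h(n)$.

If all three conditions hold, she skips. The play is then in the configuration of $y$, and the phase of $y$ begins. Otherwise she answers according to $\zeta_x$. This strategy is $(C+h)$-bounded by the third condition and the monotonicity of $h$.

It remains to show that she wins. Suppose that Spoiler's run is accepting. Then every phase ends. Indeed, in an endless phase $R$ would become nonempty because the load is bounded. The third condition would hold from some round on because only finitely many cuts $y$ are considered. The first condition would hold infinitely often.

So the phases belong to infinitely many cuts $(r_0,s_0),(r_1,s_1),\dots$. The path $r_{j+1}$ properly extends $r_j$ and ends in an accepting state, so the $r_j$ converge to an accepting run $\rho$ of $\mathcal A$. By the second condition, $s_{j+1}$ properly extends $s_j$. Since $s_j$ is a prefix of $\theta(r_j)$, the $s_j$ converge to the answer $\rho'$ of $\theta$ to $\rho$. As $\theta$ is winning, $\rho'$ is accepting and consumes all letters of $\rho$.

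By (†), Duplicator uses in phase $j$ the same set of transitions as $\rho'$ does between $s_j$ and $s_{j+1}$. Hence her actual run is accepting. Suppose that she leaves an occurrence of a letter $a$ pending for ever. Equal letters are consumed in order, so she consumes $a$ only finitely often. Then for some $j$, the letter $a$ is pending at the start of phase $j$ and she uses no $a$-transition afterwards. So $a$ is pending at the cut $(r_j,s_j)$, and $\rho'$ uses no $a$-transition after $s_j$. This contradicts the fact that $\rho'$ consumes all letters of $\rho$. ∎

**Remark 5.** For $d=1$, more is known. Holtmann, Kaiser and Thomas [6] prove that an $\omega$-regular relation that is uniformised by a total continuous function is also uniformised with constant lookahead. A thin strategy answers every infinite run by an infinite run, and without independent letters the winning condition is $\omega$-regular. So in this case the pair is even bounded. By Example 1, this strengthening fails over every other trace alphabet.

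## 5 Tightness

We now construct pairs whose demand is exactly the threshold. For the roots, we force Duplicator to walk through $\mathbb Z^e$ without returning to a point in the same state, and we let her fill that space evenly.

**Theorem 6.** *Let $e\ge1$. If $\sigma$ has $e+1$ pairwise independent letters, then some pair of NBA over $\sigma$ has demand $\Theta(n^{1/e})$.*

*Proof.* Let $a_0,\dots,a_e$ be these letters and $w=a_0a_1\cdots a_e$. The automaton $\mathcal A$ is an accepting cycle labelled $w$. The *drift* of a word $v$ is the vector
$$\mathrm{dr}(v)=(|v|_{a_i}-|v|_{a_0})_{1\le i\le e}\in\mathbb Z^e,$$
which we measure in the maximum norm. All prefixes of $w^\omega$ have drift of norm at most $1$.

For $1\le i\le e$, let $w_i^+=wa_i$, and let $w_i^-$ be $w$ followed by a copy of $w$ without $a_i$. We call these words the *steps of index $i$*. Their drifts are plus and minus the $i$-th unit vector.

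The automaton $\mathcal B$ has the accepting *main states* $\xi\in\{+,-\}^e$ and starts in $(+,\dots,+)$. It has a transition labelled $w_i^{\xi_i}$ from $\xi$ to $\xi'$ whenever $\xi'_j=\xi_j$ for all $j\ge i$. Thus the direction of a coordinate can be changed only by a step of higher index.

*Lower bound.* Consider a nonempty path from a main state to itself, and let $i$ be the highest index of a step on it. All its steps of index $i$ have the same sign, so its drift is nonzero. Hence no run of $\mathcal B$ visits a main state twice with the same accumulated drift.

Let Duplicator follow a $g$-bounded strategy. At any moment of the first $n$ rounds, also in the middle of one of her moves, at most $g(n)+1$ letters are pending. So all prefixes of her word have drift of norm at most $g(n)+2$. In these rounds she consumes at least $n-g(n)$ letters, and a step has fewer than $2e+2$ letters. Counting visits to main states gives
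$$\frac{n-g(n)}{2e+2}\le 2^e\,(2g(n)+5)^e .$$
Therefore $g(n)=\Omega(n^{1/e})$.

*Upper bound.* For $m\ge1$, define $P_0^+(m)=P_0^-(m)=\varepsilon$ and
$$P_i^\pm(m)=\big(P_{i-1}^+(m)\;w_i^\pm\;P_{i-1}^-(m)\;w_i^\pm\big)^m .$$
By induction, $P_i^\pm(m)$ has at least $m^i-1$ steps. For $i\geq 1$, its drift develops from step to step as follows. Coordinate $i$ moves monotonically from $0$ to $\pm2m$. The lower coordinates stay in $[0,2m]$ and return to $0$. The higher ones remain $0$. Put
$$v=\prod_{m\ge1}P_{e-1}^+(m)\;w_e^+\;P_{e-1}^-(m)\;w_e^+ .$$

In $v$, the first step of each index is positive, and two steps of the same index and opposite signs are always separated by a step of higher index. So $v$ labels a run of $\mathcal B$: at a step of index $i$, set each $\xi_j$ with $j<i$ to the sign of the next step of index $j$. The first $m$ factors of the product contain at least $\sum_{j\le m}j^{e-1}\ge m^e/e$ steps, and the drift within them is $O(m)$. Hence prefixes of $v$ of length at most $n$ have drift $O(n^{1/e})$.

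Duplicator follows this run and executes each transition as early as possible. She wins, since every letter occurs infinitely often in both words. After round $n$, the numbers of pending copies of the letters $a_0,\dots,a_e$ differ from each other by $O(n^{1/e})$. One of these numbers is $0$, because her next transition is blocked. So the load is $O(n^{1/e})$. ∎

Over a non-transitive alphabet, the load can be made to follow the space consumption of a machine. A *queue machine* $\mathcal M$ consists of a finite state set $Z$, an initial state $z_0$, a finite alphabet $\Gamma$, an initial queue content $w_0\in\Gamma^+$ and a function $\delta\colon Z\times\Gamma\to Z\times\Gamma^+$. In state $z$ it removes the first symbol $x$ of its queue. If $\delta(z,x)=(z',v)$, it appends $v$ and enters $z'$. It runs for ever. The length $\lambda(t)$ of its queue after $t$ steps is positive and nondecreasing.

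**Lemma 7.** *Let $\sigma$ be non-transitive. From a queue machine with length function $\lambda$ one can construct NBA $\mathcal A,\mathcal B$ and a number $D\geq 1$ such that*

1. *$\mathcal A\sqsubseteq_\sigma^{D\lambda}\mathcal B$, and*
2. *$\mathcal A\sqsubseteq^g_\sigma\mathcal B$ implies $\lambda(n)\le D\,(g(Dn)+1)$ for all $n$.*

*Proof.* There are distinct dependent letters $a,b$ and a letter $c$ that is independent of both. We identify the symbols of $\Gamma$ and an additional symbol $\dashv$ with distinct words over $\{a,b\}$ of a common length $\ell$. Let $\mu$ bound the lengths of $w_0$ and of all words appended by $\mathcal M$. Let $u_1u_2\cdots$ be the sequence of all symbols that ever enter the queue, beginning with $w_0$. After $t$ steps the queue holds $u_{t+1}\cdots u_{t+\lambda(t)}$.

The automaton $\mathcal A$ has the accepting states $p$ and $p_\dashv$ and starts in $p$. Its transitions are
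$$p\xrightarrow{xc}p\quad(x\in\Gamma),\qquad p\xrightarrow{\dashv}p_\dashv,\qquad p_\dashv\xrightarrow{\dashv}p_\dashv .$$
We call Spoiler *honest* as long as he plays $u_1c\,u_2c\cdots$.

The automaton $\mathcal B$ contains a copy of $\mathcal A$. It also has accepting *main states* $(z,v)\in Z\times\Gamma^{\le\mu}$, and non-accepting states $\mathsf{stop}$ and $\mathsf{seek}_y$ for $y\in\Gamma$. It starts in $(z_0,w_0)$. For $x,y\in\Gamma$, its further transitions are:

- $(z,yv)\xrightarrow{c}(z,v)$ and $(z,\varepsilon)\xrightarrow{x}\delta(z,x)$;
- $(z,yv)\xrightarrow{c}\mathsf{seek}_y$, $\ \mathsf{seek}_y\xrightarrow{x}\mathsf{seek}_y$, and $\mathsf{seek}_y\xrightarrow{x}p$ if $x\ne y$;
- $q\xrightarrow{x}\mathsf{stop}$ and $q\xrightarrow{\dashv}p_\dashv$, where $q$ is a main state or $\mathsf{stop}$.

Suppose that a path from the initial state uses only transitions of the first group, reads $u_1\cdots u_t$ and $m$ letters $c$, and ends in $(z,v)$. By induction, $z$ is the state of $\mathcal M$ after $t$ steps, and
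$$v=u_{m+1}\cdots u_{t+\lambda(t)},\qquad t+\lambda(t)-\mu\le m\le t+\lambda(t).\tag{1}$$

*Part 1.* Duplicator moves only when Spoiler has completed a word $xc$ or $\dashv$. After he has played $u_1c\cdots u_mc$, she will have read all $m$ letters $c$ and $u_1\cdots u_t$ for some $t\le m$, and she will be in a main state $(z,yv)$. By (1), $y=u_{m+1}$ and $m-t<\lambda(t)\le\lambda(m)$. There are three cases.

- Spoiler plays $yc$. She reads $c$. If $v$ is empty, then $m+1=t+\lambda(t)>t$, so $u_{t+1}$ is pending and she reads it as well. This restores the invariant.
- Spoiler plays $xc$ with $x\ne y$. She enters $\mathsf{seek}_y$, reads $u_{t+1}\cdots u_m$ there, and goes to $p$ with $x$.
- Spoiler plays $\dashv$. She reads $u_{t+1}\cdots u_m\dashv$ with transitions of the third group and reaches $p_\dashv$.

In the last two cases the buffers are empty and she copies Spoiler from then on. If he stays honest for ever, then $t$ tends to infinity, so she consumes all letters along an accepting run. The load after round $n$ is at most $\ell\,\lambda(n)$.

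*Part 2.* Let Duplicator follow a $g$-bounded winning strategy, and let Spoiler be honest for ever. His run is accepting. She never reads $\dashv$, so she cannot afford to enter $\mathsf{stop}$.

Suppose that she enters $\mathsf{seek}_y$ with her $m$-th letter $c$. Then $y=u_m$ by (1). She has to go on to $p$, say after reading $u_1\cdots u_t$. Then $u_t\ne y$, and so $t\ne m$. At this point Spoiler could instead complete his current word $u_jc$ and continue with $\dashv^\omega$. To consume his letters from $\{a,b\}$, she would have to read $m+(j-t)\ne j$ letters $c$ in total. She would lose that play, contradicting the choice of her strategy.

So she uses only transitions of the first group. Consider the end of round $(\ell+1)n$, when Spoiler has played $u_1c\cdots u_nc$. Let $t$ and $m$ be as in (1) for the last main state she has visited. Then $t,m\le n$, and (1) gives $\lambda(t)\le n-t+\mu$. Hence
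$$\lambda(n)\le\lambda(t)+\mu(n-t)\le(\mu+1)(n-t+1).$$
None of $u_{t+1},\dots,u_n$ has been read completely, so $n-t\le g((\ell+1)n)$. Both parts hold with $D=\max(\ell,\mu)+1$. ∎

**Theorem 8.** *Let $\sigma$ be non-transitive. Then some pair of NBA over $\sigma$ has demand $\Theta(\log n)$, and for every rational $0<\alpha\le1$ some pair has demand $\Theta(n^\alpha)$.*

*Proof.* Fix integers $0\le i\le j$ with $j\ge1$. Consider a queue machine whose queue holds a binary counter with the least significant bit first, then some padding symbols, then a separator. It starts with one zero bit and one padding symbol. In each rotation of the queue it increments the counter. An overflow is known when the padding is reached. In that case the machine adds $j-i$ zero bits to the counter and replaces every padding symbol by $2^i$ copies.

After $m$ overflows there are $(j-i)m+1$ bits and $2^{im}$ padding symbols, and the next overflow takes $2^{(j-i)m+1}$ rotations. For $i=0$ and $j=1$, this stage takes $\Theta(m2^m)$ steps with a queue of length $\Theta(m)$. So $\lambda(n)=\Theta(\log n)$. For $i\ge1$, it takes $\Theta(2^{jm})$ steps with a queue of length $\Theta(2^{im})$. So $\lambda(n)=\Theta(n^{i/j})$. In both cases Lemma 7 yields a pair of demand $\Theta(\lambda)$. ∎

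Together with Thm. 4, these constructions settle the position of the gap.

**Corollary 9.** *Let $\sigma$ be any trace alphabet. If a pair of NBA over $\sigma$ is not almost bounded, then every capacity bound with which Duplicator wins is $\Omega(\gamma_\sigma)$. Some pair has demand $\Theta(\gamma_\sigma)$. In particular, $\sigma$ is transitive iff no pair has demand $\Theta(\log n)$.*

*Proof.* The first claim is Thm. 4. The second follows from Thm. 8 if $\sigma$ is not transitive, and from Thm. 6 with $e=d-1$ if $\sigma$ is transitive and $d\ge2$. For $d=1$, let $\mathcal A$ be a single non-accepting state with a loop, and let $\mathcal B$ have no transitions. Duplicator wins, and the load after round $n$ is $n$. For the last claim, note that a pair of demand $\Theta(\log n)$ is not almost bounded, and that $\log n=o(\gamma_\sigma(n))$ for transitive $\sigma$. ∎

## 6 Undecidability

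One cannot decide in general on which side of the gap a pair lies. For non-transitive alphabets this follows from Lemma 7. It is also true when all letters commute and the buffers are merely counters. The reason is that Spoiler can force Duplicator to move, whatever her constant capacity is, by repeating a letter that she cannot read in her current state.

**Theorem 10.** *Suppose that $\sigma$ is not transitive or has ten pairwise independent letters. Then it is undecidable whether a given pair of NBA over $\sigma$ is bounded, and it is undecidable whether it is almost bounded.*

*Proof.* In both cases we construct pairs that are bounded if a given machine uses bounded space, and that are not even almost bounded otherwise.

Let $\sigma$ be non-transitive. A queue machine can simulate a Turing machine by rotating the visited part of the tape through its queue, and can go on rotating after a halt. So it is undecidable whether $\lambda$ is bounded. If it is, the pair of Lemma 7 is bounded. If it is not, put $h(n)=\lfloor\sqrt{\lambda(\lfloor n/D\rfloor)}\rfloor$. This function is unbounded and nondecreasing, and by part 2 of the lemma no bound $C+h$ suffices.

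Now suppose that there are ten pairwise independent letters. We name them $a_1,a_2,f_0,f_1,\dashv$ and $\mathsf{inc},\mathsf{dec}_1,\mathsf{dec}_2,\mathsf{zero}_1,\mathsf{zero}_2$. The last five are the *instruction letters*.

Take a two-counter machine in which each location has either a single edge that increments a counter, or two edges for the same counter, one decrementing it and one testing it for zero. It has a unique infinite computation from zero counters. It is undecidable whether the counters stay bounded, since otherwise the halting problem [14] would be decidable.

The automaton $\mathcal A$ has a state $(l,j)$ with an $f_j$-loop for each location $l$ and $j\in\{0,1\}$. It starts in the initial location with $j=0$. An edge from $l$ to $l'$ that concerns counter $i$ gives transitions from $(l,j)$ to $(l',1-j)$. They are labelled $\mathsf{inc}\,a_i$, $\mathsf{dec}_i$ or $\mathsf{zero}_i$, according to the type of the edge. From each $(l,j)$, the letter $\dashv$ leads to the only accepting state, which has just a $\dashv$-loop.

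The automaton $\mathcal B$ has non-accepting states $m_j$ and $o_{i,j}$, each with an $f_j$-loop, and starts in $m_0$. It has an accepting state $U$ with loops on all ten letters, and accepting states $U_1,U_2$, where $U_i$ has loops on all of them except $a_i$. Its other transitions are as follows.

| from | labels | to |
|---|---|---|
| $m_j$ | $\mathsf{inc}$, $\ \mathsf{dec}_i\,a_i$, $\ \mathsf{zero}_i$ | $m_{1-j}$ |
| $m_j$ | $\mathsf{zero}_i\,a_i$, $\ \dashv$ | $U$ |
| $m_j$ | $\mathsf{dec}_i$ | $o_{i,1-j}$ |
| $o_{i,j}$ | every instruction letter | $U$ |
| $o_{i,j}$ | $\dashv$ | $U_i$ |

Suppose that the counters are bounded. While Spoiler follows the computation, Duplicator answers at once, using the loops and the first row. The number of pending letters $a_i$ is then the value of counter $i$. If he plays $\dashv$, or plays $\mathsf{zero}_i$ while counter $i$ is positive, she goes to $U$. If he plays $\mathsf{dec}_i$ while counter $i$ is zero, she goes to $o_{i,1-j}$. She leaves that state for $U$ on his next instruction letter, or for $U_i$ on $\dashv$. In the latter case no $a_i$ is pending and none will be produced. In $U$ or $U_i$ she empties the buffers and copies his letters. Every accepting run of $\mathcal A$ contains $\dashv$, so she wins, and the load is bounded.

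Conversely, suppose that the pair is almost bounded. Then there is a thin winning strategy $\theta$. By Lemma 3, Duplicator can keep the load at most some $K$ while staying in $S_\theta$. Recall that she wins the game with infinite capacities from every configuration in $S_\theta$.

Let Spoiler follow the computation and take the current loop $K+1$ times after each instruction. We claim that after each such sequence of loops, with Spoiler in a state $(l,j)$, Duplicator is in $m_j$, no instruction letter is pending, and the number of pending letters $a_i$ is the value of counter $i$.

This holds initially. Suppose that it holds, and that Spoiler plays the next instruction followed by $f_{1-j}^{K+1}$. Duplicator must read some $f_{1-j}$, so she must reach a state in which this is possible. She has just one instruction letter and no $\dashv$. She cannot use $\mathsf{zero}_i\,a_i$, because Spoiler's zero tests are correct. So she ends up in $m_{1-j}$ or in some $o_{i,1-j}$.

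In the second case the instruction was a correct decrement. Then some $a_i$ is pending and no instruction letter is. Spoiler wins from this configuration by playing $\dashv^\omega$, so it does not lie in $S_\theta$. Hence she has used the first row of the table, which proves the claim. The counters therefore never exceed $K$. ∎

## 7 Conclusion and Further Work

We have determined, for every trace alphabet, the least rate of buffer growth that gives Duplicator more power than arbitrarily slow growth. The table summarises the results.

| trace alphabet | threshold $\gamma_\sigma$ | demands shown to occur |
|---|---|---|
| transitive, $d\le2$ | $n$ | $n$ |
| transitive, $d\ge3$ | $n^{1/(d-1)}$ | $n^{1/e}$ for integers $1\le e\le d-1$ |
| not transitive | $\log n$ | $\log n$, and $n^\alpha$ for rational $0<\alpha\le1$ |

Three questions remain open.

1. For transitive alphabets with $d\ge3$ we have not determined all demands above the threshold. Is there a pair over three commuting letters whose demand lies strictly between $\sqrt n$ and $n$?

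2. We have not tried to minimise the number ten in Thm. 10. For $d=1$, boundedness is a question about regular delay games and is decidable [6]. This leaves the transitive alphabets with $2\le d\le9$.

3. We have imposed one bound on all buffers. One could instead give each buffer its own rate, or keep some at a fixed capacity. Lemma 3 does not carry over directly, since it relies on Duplicator being free to skip until the total load reaches a chosen value.
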